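# A Short Proof of the Relative Error Guarantee for Column Subset Selection with Selectively Sampled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to choose a few columns whose span approximates a matrix when most entries are never observed. Wang and Singh gave relative error bounds for an iterative norm sampling algorithm on low-rank matrices with an incoherent column space and Gaussian noise. We give a short proof of their theorem for the same algorithm. A single restricted isometry event accounts for all the missing data, and two one-round estimates account for the column sampling. The proof uses neither volume sampling nor incoherence of projected vectors, and it quotes only two textbook tail bounds. It also strengthens the theorem: the sample complexity of selecting $k$ columns becomes linear in $k$, as Wang and Singh asked, and a factor $(k+1)!$ in the error becomes $2$.

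## 1 Introduction

Let $M\in\mathbb R^{n_1\times n_2}$. In *column subset selection* one looks for a matrix $C$, made of a few columns of $M$, for which
$$\min_X\|M-CX\|_F=\|M-CC^\dagger M\|_F$$
is small. The benchmark is $\|M-M_k\|_F$, where $M_k$ is a best rank-$k$ approximation. A bound by a multiple of this benchmark is a *relative error* bound.

For fully observed matrices, such bounds are obtained by repeatedly sampling columns according to their squared distance from the current span (Deshpande et al., 2006; Deshpande and Vempala, 2006). Wang and Singh (2018) analyzed three algorithms for partially observed matrices. Our subject is their central result, Theorem 2, in which the distances are estimated from a few entries of each column. It is the only one of their three guarantees that reconstructs the matrix with relative error, and it occupies most of their analysis. A proof has to meet three difficulties.

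- **Reuse of observations.** The same entries are used in every round, so the current span depends on them.
- **Coherence of residuals.** Subsampling estimates a norm well only for vectors that are spread out, and projection need not preserve this property.
- **Inexact probabilities.** The sampling probabilities are correct only up to a constant factor, while the final error must be within $1+O(\epsilon)$ of the benchmark.

### 1.1 Assumptions

We use the model of Wang and Singh. The input is $M=A+R$, where $A$ is deterministic, has rank $1\le k<\min(n_1,n_2)$, and has column space coherence at most $\mu_0$ (Section 2.1). The noise is $R=\sigma G$, where $\sigma\ge0$ and $G$ has independent standard Gaussian entries. The row space of $A$ is arbitrary.

### 1.2 Our contributions

1. **One event for the missing data.** Any $q$ columns of $M$ lie in the span of a basis for the columns of $A$ and $q$ noise columns. After scaling, these vectors are nearly orthonormal both before and after subsampling. This removes the first two difficulties, and it makes norm estimation and reconstruction deterministic.
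2. **No volume sampling.** A direct estimate shows that each sampled column lowers the target rank by one, at the cost of a factor $2.5$ in expected error. This is a version of the error doubling lemma of Chen et al. (2025) for inexact probabilities.
3. **Stronger bounds.** The shorter argument needs fewer observations and fewer columns (Table 1).

### 1.3 Notations

Put $n=\max(n_1,n_2)\ge2$. For a matrix $B$, we write $B^{(j)}$ for column $j$, $B_{(j)}$ for row $j$, and $B_\Omega$ for the submatrix of rows indexed by $\Omega$. Let $x_i=M^{(i)}$. Unmarked norms are Euclidean or spectral, and $a_+=\max(a,0)$. Define
$$\tau_r(E)=\min_{\operatorname{rank}B\le r}\|E-B\|_F^2,\qquad \tau=\tau_k(M)=\|M-M_k\|_F^2 .$$
Then $\tau_0(E)=\|E\|_F^2$, and $\tau\le\|R\|_F^2$ because $A$ has rank $k$.

### 1.4 Outline of the paper

Section 2 gives definitions, and Section 3 states the algorithm and the theorem. Section 4 derives the theorem from four lemmas, which are proved in Appendix A. Sections 5 and 6 compare the argument with earlier work. Appendix B states the two quoted tail bounds.

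## 2 Preliminaries

### 2.1 Subspace incoherence and restricted isometry

Let $U\in\mathbb R^{n_1\times k}$ be an orthonormal basis of the column space of $A$. The coherence assumption is
$$\max_\ell\|U_{(\ell)}\|^2\le k\mu_0/n_1 ,$$
which forces $\mu_0\ge1$.

Column $i$ is observed on a set $\Omega_i\subseteq[n_1]$ that contains each index with probability $m/n_1$. These choices are independent of one another and of $G$. They define the semi-inner products
$$\langle y,z\rangle_i=\frac{n_1}{m}\langle y_{\Omega_i},z_{\Omega_i}\rangle,\qquad |y|_i^2=\langle y,y\rangle_i .$$
Call the observations *$(q,\eta)$-isometric* if
$$(1-\eta)\|y\|^2\le |y|_i^2\le(1+\eta)\|y\|^2 \tag{1}$$
for every $i\in[n_2]$ and every linear combination $y$ of at most $q$ columns of $M$.

If a lower bound required of $m$ exceeds $n_1$, we take $m=n_1$. All entries are then observed and (1) is trivial.

### 2.2 The sampling scheme

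Let $\mathcal C$ be the span of the columns selected so far. The *residual* $E$ is the projection of $M$ onto $\mathcal C^\perp$. The algorithm cannot see $E$, but it can compute
$$\hat x_i\in\operatorname*{argmin}_{w\in\mathcal C}|x_i-w|_i,\qquad \hat c_i=|x_i-\hat x_i|_i^2,\qquad p_i=\frac{\hat c_i}{\sum_j\hat c_j}.$$
When the minimizer is unique, it is given by Wang and Singh's formula $\hat x_i=Z(Z_{\Omega_i}^\top Z_{\Omega_i})^{-1}Z_{\Omega_i}^\top (x_i)_{\Omega_i}$, where $Z$ is an orthonormal basis of $\mathcal C$.

A *round of size $b$* draws $b$ independent indices from $p$, observes those columns in full, and adds them to the selection. If every $\hat c_i$ is zero, the round leaves $\mathcal C$ unchanged.

## 3 Column subset selection via iterative norm sampling

**Algorithm 1** (Wang and Singh, 2018, Algorithm 2).

1. **Entrywise sampling.** Draw the sets $\Omega_i$ once, and observe each $(x_i)_{\Omega_i}$.
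2. **First phase.** Starting from $\mathcal C=\{0\}$, run $k$ rounds of size $1$. Let $C$ contain the selected columns.
3. **Second phase.** Run $T-1$ rounds of size $5k$, followed by one of size $\lceil 10k/(\epsilon\delta)\rceil$. Let $S$ contain the columns from both phases.
4. **Reconstruction.** Form $\widehat M=(\hat x_1,\dots,\hat x_{n_2})$ for the final span. Return $C$, $S$ and $X=S^\dagger\widehat M$, so that $SX=\widehat M$.

The column budget is $s=k+5k(T-1)+\lceil10k/(\epsilon\delta)\rceil$. Wang and Singh take $T=(k+1)\log(k+1)$. After rounding up, this is at least $k+1$ for either the binary or the natural logarithm.

**Theorem 1.** *There is an absolute constant $c$ such that, under the assumptions of Section 1.1, the following hold for all $\delta\in(0,1)$ and $\epsilon\in(0,1]$.*

1. *If $m\ge c\,k\mu_0\log(n/\delta)$, then with probability at least $1-\delta$,*
$$\|M-CC^\dagger M\|_F^2\le\frac{2\cdot2.5^k}{\delta}\,\|M-M_k\|_F^2 .$$
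2. *If $T\ge k+1$ and $m\ge c\,\epsilon^{-1}(k\mu_0+s)\log(n/\delta)$, then with probability at least $1-\delta$,*
$$\|M-SS^\dagger M\|_F^2\le\|M-SX\|_F^2\le(1+3\epsilon)\|M-M_k\|_F^2 .$$

*The expected number of observed entries is at most $mn_2+kn_1$ for computing $C$, and at most $mn_2+sn_1$ in total.*

Theorem 1 contains both parts of Wang and Singh's Theorem 2, because $\tau\le\|R\|_F^2$, $2\le(k+1)!$ and $k\mu_0+s\le2s\mu_0$. Their side condition $k=O(n_1/\log(n_2/\delta))$ is not needed.

*Table 1: Comparison of guarantees. Absolute constants in $m$ and $s$ are omitted.*

| | Wang and Singh | Theorem 1 |
|---|---|---|
| Part 1, error factor | $2.5^k(k+1)!/\delta$ | $2\cdot2.5^k/\delta$ |
| Part 1, $m$ | $k^2\mu_0\log^2(n/\delta)$ | $k\mu_0\log(n/\delta)$ |
| Part 2, error factor | $1+3\epsilon$ | $1+3\epsilon$ |
| Part 2, $m$ | $\epsilon^{-1}s\mu_0\log^2(n/\delta)$ | $\epsilon^{-1}(k\mu_0+s)\log(n/\delta)$ |
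| Part 2, $s$ | $k^2\log k+k/(\epsilon\delta)$ | the same, or $k^2+k/(\epsilon\delta)$ with $T=k+1$ |

## 4 Proofs

### 4.1 Four lemmas

*STEP 1: The observations preserve norms on all small column spans at once.* This is the only step that uses the noise model or the coherence bound.

**Lemma 1.** *There is an absolute constant $c_0$ with the following property. Let $q\ge1$ be an integer and let $\eta,\delta\in(0,1)$. If $m\ge c_0\eta^{-2}(k\mu_0+q)\log(n/\delta)$, then the observations are $(q,\eta)$-isometric with probability at least $1-\delta/2$.*

*STEP 2: On this event the estimates are accurate, however the columns were chosen.*

**Lemma 2.** *Suppose the observations are $(q,\eta)$-isometric with $\eta<1$, and $\mathcal C$ is spanned by fewer than $q$ columns of $M$. Then each $\hat x_i$ is unique, and*
$$(1-\eta)\|E^{(i)}\|^2\le\hat c_i\le(1+\eta)\|E^{(i)}\|^2,\qquad \|x_i-\hat x_i\|^2\le\frac{\|E^{(i)}\|^2}{1-\eta^2}.$$

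In particular, if $\eta\le1/5$ and $E\ne0$, then
$$\frac23\,\frac{\|E^{(j)}\|^2}{\|E\|_F^2}\le p_j\le\frac32\,\frac{\|E^{(j)}\|^2}{\|E\|_F^2}\qquad\text{for all }j. \tag{2}$$

*STEP 3: Each round makes progress.* In the next two lemmas, $M$ and the current residual $E$ are fixed, the distribution $p$ satisfies (2), and $E'$ is the residual after one more round. If $E=0$, then $E'=0$ and both conclusions hold trivially.

**Lemma 3.** *For a round of size $1$ and any $1\le r\le k$,*
$$\mathbb E\,\tau_{r-1}(E')\le2.5\,\tau_r(E).$$

**Lemma 4.** *For a round of size $b$,*
$$\mathbb E\big(\|E'\|_F^2-\tau\big)_+\le\frac{3k}{2b}\|E\|_F^2 .$$

### 4.2 Proof of the $\|M-CC^\dagger M\|_F$ error bound

Apply Lemma 1 with $q=k$ and $\eta=1/5$. Condition on any $M$ and $(\Omega_i)$ for which its conclusion holds, so that only the column draws remain random. By Lemma 2, inequality (2) holds throughout the first phase. Applying Lemma 3 with $r=k,k-1,\dots,1$ gives
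$$\mathbb E\|M-CC^\dagger M\|_F^2\le2.5^k\tau. \tag{3}$$
By Markov's inequality, the bound in part 1 fails with conditional probability at most $\delta/2$. Adding the failure probability of Lemma 1 proves part 1. ∎

### 4.3 Proof of the $\|M-SX\|_F$ error bound

Apply Lemma 1 with $q=s+1$ and $\eta=\sqrt\epsilon/5$, and condition as before. Now (2) holds in both phases, so (3) remains valid. Let $E_t$ be the residual after $t$ rounds of the second phase. For $1\le t<T$, Lemma 4 with $b=5k$ gives
$$\mathbb E\|E_t\|_F^2\le\tau+0.3\,\mathbb E\|E_{t-1}\|_F^2 .$$
Since $T-1\ge k$, this recursion and (3) yield
$$\mathbb E\|E_{T-1}\|_F^2\le\frac{\tau}{0.7}+0.3^k\,2.5^k\tau\le3\tau .$$
Lemma 4 applied to the last round then gives
$$\mathbb E\big(\|E_T\|_F^2-\tau\big)_+\le\frac{3\epsilon\delta}{20}\cdot3\tau\le\frac\delta2\,\epsilon\tau .$$
By Markov's inequality, $\|E_T\|_F^2\le(1+\epsilon)\tau$ with conditional probability at least $1-\delta/2$. In that case, summing the last bound of Lemma 2 over $i$ gives
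$$\|M-SX\|_F^2\le\frac{1+\epsilon}{1-\epsilon/25}\,\tau\le(1+3\epsilon)\tau .$$
The total failure probability is at most $\delta$. The remaining inequality in part 2 holds because $S^\dagger M$ minimizes $\|M-SY\|_F$ over $Y$. ∎

## 5 Related work

### 5.1 Subsampled least squares

The only earlier analysis of this theorem that we know is that of Wang and Singh. They bound the coherence of the selected spans and of the projected columns, and then apply subsampling results of Balzano et al. (2010) and Krishnamurthy and Singh (2013, 2014). Lemmas 1 and 2 replace that chain.

Lemma 1 uses the union bound over supports familiar from compressed sensing (Candès and Tao, 2005). Laska et al. (2009) proved a related restricted isometry property for a random matrix placed beside an identity matrix.

Lemma 2 is a sketch-and-solve estimate in the tradition of Sarlós (2006), and it is not new. Its last bound is a form of Wielandt's inequality. The same computation appears, for example, in Proposition A.1 of arXiv:2612.15589.

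### 5.2 Adaptive sampling and random pivoting

The two-phase design is due to Deshpande and Vempala (2006), who analyze the first phase by comparison with volume sampling. Lemma 4 is the variance argument of Frieze et al. (2004), in the adaptive form of Deshpande et al. (2006). We prove it in full.

The idea behind Lemma 3, trading one unit of rank for a constant factor in error, comes from Chen et al. (2025, Lemma 5.5). They obtain the factor $2$ for exact probabilities. We bound the effect of each possible draw separately, so inexact probabilities require no further argument.

Epperly (2026) proves that $O(k/\epsilon+k\sqrt{\log k})$ steps of randomly pivoted Cholesky give expected error within $1+\epsilon$ of the optimum. Divan and Gilles (2026) use determinant identities to obtain convergence rates under inexact probabilities, and their sketched algorithm takes an independent sketch for each step. The reuse of a fixed set of observed entries, and reconstruction from those entries, are separate matters that Theorem 1 must also handle.

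## 6 Discussion

### 6.1 What has been removed

The original proof passes through its Lemmas 4–11, Corollaries 1–3 and Proposition 1. It also quotes theorems on volume sampling, adaptive sampling and subspace detection. Substituting the newer pivoting results would shorten its treatment of volume sampling, but would leave the coherence, norm estimation and reconstruction arguments in place. Here those arguments are replaced by one block Gram matrix estimate and Lemma 2.

Two delicate steps also disappear. The proof of the original Lemma 4 treats the projection of a signal vector away from the selected columns as still lying in the signal subspace, which need not be true. The original Proposition 1 applies a fixed-subspace estimate to spans that depend on the sets $\Omega_i$. Property (1) avoids both steps.

### 6.2 Sample complexity

In their Section 7.4, Wang and Singh observe experimentally that $m$ appears to grow linearly in $k$. They ask whether this can be proved by avoiding the union bound over column subsets. Part 1 of Theorem 1 gives the linear rate while keeping that union bound. The event involving $k\mu_0$ is the same for every subset, and only the Gaussian events are repeated. The costs $k\mu_0$ and $q$ therefore add instead of multiplying.

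## Appendix A. Analysis of the iterative norm sampling algorithm

**Proof of Lemma 1.** We may assume $q\le n_2$. Put $\theta=\eta/33$ and take $c_0=18\cdot33^2$, so that
$$\theta^2m\ge18(k\mu_0+q)\log(n/\delta)\ge\max(k,q).$$
For $J\subseteq[n_2]$ with $|J|=q$, let $G^J$ consist of the corresponding columns of $G$, and set
$$W=\big[\,U,\ G^J/\sqrt{n_1}\,\big].$$
The range of $W$ contains $x_j$ for every $j\in J$. Fix $\Omega=\Omega_i$ and write
$$\sqrt{n_1/m}\;W_\Omega=[\,F,\ H\,],\qquad F=\sqrt{n_1/m}\;U_\Omega,\qquad H=G^J_\Omega/\sqrt m .$$

Apply Fact 1 to the matrices $\frac{n_1}{m}\mathbf 1\{\ell\in\Omega\}U_{(\ell)}^\top U_{(\ell)}$, and then to the scalars $\mathbf 1\{\ell\in\Omega\}/m$. In both cases the summands have norm at most $k\mu_0/m$. Hence, except with probability $(2k+2)e^{-\theta^2m/(3k\mu_0)}$,
$$\|F^\top F-I\|\le\theta,\qquad \big||\Omega|/m-1\big|\le\theta .$$
This event does not involve $J$ or $G$. Condition on such an $\Omega$, and let $Q$ be an orthonormal basis of the range of $F$.

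The matrices $\sqrt m\,H$ and $\sqrt m\,Q^\top H$ are standard Gaussian, of sizes $|\Omega|\times q$ and $k\times q$. Apply Fact 2 to each with $t=\theta\sqrt m$. Except with probability $4e^{-\theta^2m/2}$, we have $\big|\|Hz\|-1\big|\le3\theta$ for all unit vectors $z$, and $\|Q^\top H\|\le3\theta$. Consequently
$$\|H^\top H-I\|\le7\theta,\qquad\|F^\top H\|\le\|F\|\,\|Q^\top H\|\le4\theta .$$
Bounding the diagonal and off-diagonal blocks separately gives
$$\Big\|\frac{n_1}{m}W_\Omega^\top W_\Omega-I\Big\|=\left\|\begin{pmatrix}F^\top F-I&F^\top H\\ H^\top F&H^\top H-I\end{pmatrix}\right\|\le11\theta=\frac\eta3 . \tag{4}$$
The case $m=n_1$, $\Omega=[n_1]$ of this argument gives $\|W^\top W-I\|\le\eta/3$, with no larger failure probability.

Take a union bound over these $n_2+1$ row sets and over all $J$. The total failure probability is at most
$$2n\Big[2n\,(\delta/n)^6+4n^q(\delta/n)^{9q}\Big]\le\delta/2 .$$
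Outside this event, let $y$ be a combination of at most $q$ columns of $M$, and write $y=Wz$ for a suitable $J$. By (4), both $|y|_i^2$ and $\|y\|^2$ lie within $\frac\eta3\|z\|^2$ of $\|z\|^2$. They therefore differ by at most $\frac{2\eta}{3}\|z\|^2\le\eta\|y\|^2$. ∎

**Proof of Lemma 2.** Property (1) holds on $\mathcal L=\operatorname{span}(\mathcal C,x_i)$. Thus $\langle\cdot,\cdot\rangle_i$ is an inner product on $\mathcal L$, and $\hat x_i$ is unique. Taking $y=x_i-w$ in (1) and minimizing over $w\in\mathcal C$ gives the bounds on $\hat c_i$.

For the last bound, put $y=x_i-\hat x_i$ and decompose it orthogonally as $y=E^{(i)}+d$ with $d\in\mathcal C$. The normal equations give $\langle y,d\rangle_i=0$. By (1), the symmetric form $\langle\cdot,\cdot\rangle-\langle\cdot,\cdot\rangle_i$ has operator norm at most $\eta$ on $\mathcal L$. Therefore
$$\|d\|^2=\langle y,d\rangle-\langle y,d\rangle_i\le\eta\|y\|\,\|d\| .$$
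It follows that $\|E^{(i)}\|^2=\|y\|^2-\|d\|^2\ge(1-\eta^2)\|y\|^2$. ∎

In the next two proofs, $\Pi$ is the orthogonal projector onto the complement of the span of the sampled columns of $E$. Adding $x_j$ to $\mathcal C$ has the same effect as adding $E^{(j)}$, which is orthogonal to $\mathcal C$. Hence $E'=\Pi E$. By (2), $p_j=0$ exactly when $E^{(j)}=0$.

**Proof of Lemma 3.** Let $P$ project onto the span of $r$ leading left singular vectors of $E$. Put $B=PE$ and $N=E-B$. The singular value decomposition gives $BN^\top=0$ and $\|N\|_F^2=\tau_r(E)$.

Suppose $j$ is drawn, and let $u=E^{(j)}/\|E^{(j)}\|$, so that $\Pi=I-uu^\top$. Choose a unit vector $v$ in the range of $P$ with $Pu=\|Pu\|v$. Then
$$\|\Pi v\|^2=1-\|Pu\|^2=\frac{\|N^{(j)}\|^2}{\|E^{(j)}\|^2}.$$
Now split
$$E'=\Pi(P-vv^\top)E+\Pi vv^\top B+\Pi N .$$
The first term has rank at most $r-1$. The other two are orthogonal in the Frobenius inner product, since $BN^\top=0$. Thus
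$$\tau_{r-1}(E')\le\|\Pi vv^\top B\|_F^2+\|\Pi N\|_F^2\le\frac{\|N^{(j)}\|^2}{\|E^{(j)}\|^2}\|E\|_F^2+\|N\|_F^2 .$$
Averaging over $j$ with the upper bound in (2) gives $\mathbb E\,\tau_{r-1}(E')\le(\frac32+1)\|N\|_F^2$. ∎

**Proof of Lemma 4.** Let $V\in\mathbb R^{n_2\times k}$ contain $k$ leading right singular vectors of $M$. For the sampled indices $j_1,\dots,j_b$, put
$$Y=\frac1b\sum_{a=1}^b\frac{E^{(j_a)}V_{(j_a)}}{p_{j_a}} .$$
Then $\mathbb EY=EV$ and $\Pi Y=0$. Since $E'$ is an orthogonal projection of $M$, we have $\|E'(I-VV^\top)\|_F^2\le\tau$. Therefore
$$\|E'\|_F^2\le\tau+\|\Pi EV\|_F^2\le\tau+\|EV-Y\|_F^2 .$$
Independence of the draws and the lower bound in (2) give
$$\mathbb E\|EV-Y\|_F^2\le\frac1b\sum_{j:\,p_j>0}\frac{\|E^{(j)}\|^2\|V_{(j)}\|^2}{p_j}\le\frac{3}{2b}\|E\|_F^2\|V\|_F^2=\frac{3k}{2b}\|E\|_F^2 .$$
The two displays together prove the lemma. ∎

## Appendix B. Some concentration inequalities

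**Fact 1** (matrix Chernoff bound; Tropp, 2012, Theorem 1.1, in its usual simplified form). *Let $X_\ell$ be finitely many independent positive semidefinite $d\times d$ random matrices, with $\|X_\ell\|\le L$ and $\sum_\ell\mathbb EX_\ell=I$. For $0<\theta<1$,*
$$\Pr\Big[\Big\|\sum_\ell X_\ell-I\Big\|>\theta\Big]\le2d\,e^{-\theta^2/(3L)} .$$

**Fact 2** (Davidson and Szarek, 2001; see Vershynin, 2012, Corollary 5.35). *Let $\Gamma$ be a $d\times q$ matrix of independent standard Gaussians, and let $t\ge0$. With probability at least $1-2e^{-t^2/2}$, every unit vector $z\in\mathbb R^q$ satisfies*
$$\sqrt d-\sqrt q-t\le\|\Gamma z\|\le\sqrt d+\sqrt q+t .$$
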